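# EXACT TURNING BANDS FOR ANISOTROPIC FRACTIONAL BROWNIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biermé, Moisan and Richard (2015) approximate an anisotropic fractional Brownian field (AFBF) by a sum of one-dimensional processes carried by finitely many lattice directions. We ask whether such a sum can be exact on a window, that is, whether its increments can have the target law on every translate and every dilate of an $(m+1)\times(m+1)$ patch. When the Hurst function does not exceed $1/2$, we show that it always can. The bands are the $n_m\sim 12m^2/\pi^2$ lattice directions of the patch, whatever the field, and the weights come from the hitting probabilities of a stable process. The value $1/2$ is a sharp threshold. For a Hurst index $H>1/2$, no finite set of bands serves all fields, and the directions of a large patch fail even for the isotropic field. For elementary fields whose spectral sector has angle at least $1/m$, exactness is recovered with $n_m$ bands by enlarging the admissible lattice vectors by a factor depending only on $H$. For the isotropic field, the number of bands and their total length are optimal up to constant factors.

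*Key words and phrases.* Turning bands; exact simulation; fractional Brownian field; anisotropy; positive quadrature; Farey sequence; stable process.

## 1. Introduction

Anisotropic fractional Brownian fields (Bonami and Estrade, 2003) are Gaussian texture models with stationary increments. Their amplitude and roughness depend on the direction, through a topothesy function $c$ and a Hurst function $h$. Fast exact simulation methods exist for the isotropic field (Stein, 2002) and for some operator scaling fields (Biermé and Lacaux, 2020). For general AFBF, Biermé, Moisan and Richard (2015) adapted the turning-band method of Matheron (1973), and Polisano *et al.* (2014) extended their construction to locally oriented textures. The method returns a field
$$Z(x)=\sum_{i=1}^n Y_i(x\cdot u(\theta_i)),\qquad u(\theta)=(\cos\theta,\sin\theta),\tag{1}$$
where the $Y_i$ are independent weighted fractional Brownian motions (FBM). The $\theta_i$ are directions of short integer vectors, so that each $Y_i$ can be sampled cheaply and without error.

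The error due to the finite number of bands remains. It has been estimated for stationary fields by Mantoglou and Wilson (1982) and Gneiting (1999), and for AFBF by Biermé *et al.* (2015), who take their weights from the rectangle and trapezoidal rules. Random directions and frequencies remove the bias of the semi-variogram, but the simulated field is then not Gaussian (Emery and Lantuéjoul, 2008).

In this paper, we ask whether other weights, on the same kind of bands, can make this error vanish on patches of a given shape, at all positions and all scales. This is the property needed by multiscale texture statistics such as quadratic variations. For constant $h$, the theorem of Richter and Tchakaloff (see Bayer and Teichmann, 2006) implies that some finite set of directions will do. However, it does not locate these directions. They depend on the field, and they need not be lattice directions.

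The answer depends on the position of the Hurst function with respect to $1/2$. If $h\le 1/2$, the lattice directions of the patch suffice for every AFBF, with no regularity assumption on $c$ or $h$ (Theorem 3.2). For example, 128 fixed bands give the exact law of the increments on all $11\times 11$ patches. For constant $h$, the weights solve one linear system, and their error outside the patch is within a factor close to 2 of the best possible (Proposition 3.4).

Above $1/2$, no finite set of bands serves all fields (Theorem 4.1), and the directions of a large patch do not even serve the isotropic field (Theorem 4.2). Exactness can nevertheless be restored with integer vectors that are longer only by a bounded factor (Theorem 4.3).

The threshold $1/2$ is known from another problem. The covariance of an FBM with $H\le1/2$ is the Green function of a killed stable process, and the square of an FBM is infinitely divisible exactly in this range (Eisenbaum, 2003; Eisenbaum and Kaspi, 2006). In the plane, our Lemma 3.1 is a projective form of the maximum principle for that Green function, and our weights are a balayage in the sense of potential theory. We give a direct proof that works in all dimensions.

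For $H>1/2$, we derive positive quadrature rules by duality from sampling inequalities, following Mhaskar *et al.* (2001). Bernstein inequalities for kernel spaces are usually stated in terms of the smallest distance between knots (Mhaskar *et al.*, 2010), and would lead here to integer vectors of length $m^2$. We reach the order $m$ through an inequality adapted to the very uneven spacing of lattice directions. The longer proofs are given in Appendix A.

## 2. Turning-band fields on a window

2.1. **Fields and bands.** Directions are points of $\mathbb T=\mathbb R/\pi\mathbb Z$, and $|s-t|$ denotes the distance in $\mathbb T$. An AFBF is a centered Gaussian field $X$ with stationary increments and $X(0)=0$, whose semi-variogram $v_X(x)=\frac12\mathbb E X(x)^2$ is
$$v_X(x)=\int_{\mathbb T}|x\cdot u(\theta)|^{2h(\theta)}\mu(d\theta),\qquad \mu(d\theta)=\tfrac12\gamma(h(\theta))\,c(\theta)\,d\theta\tag{2}$$
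(Biermé *et al.*, 2015, Proposition 2.1). Here $h:\mathbb T\to(0,1)$ and $c\ge0$ are measurable, $\gamma(H)=\pi/(H\Gamma(2H)\sin\pi H)$, and $\mu$ is finite. The field is *elementary* of index $H$ if $h\equiv H$ and $c$ is the indicator of an arc. When this arc is $\mathbb T$, the field is isotropic.

A *turning-band field* on $\Theta=\{\theta_1,\dots,\theta_n\}$ is a field of the form (1). The $Y_i$ are independent centered Gaussian processes with stationary increments, $Y_i(0)=0$ and continuous semi-variograms $w_i$. Thus $v_Z(x)=\sum_i w_i(x\cdot u(\theta_i))$. If $w_i(t)=\nu_i|t|^{2H}$ with $\nu_i\ge0$, we speak of *FBM bands with weights* $\nu_i$, and we write $\nu=\sum_i\nu_i\delta_{\theta_i}$. The closed arcs between consecutive points of $\Theta$ are its *cells*.

2.2. **Exactness.** A *window* is a finite set $S\subset\mathbb R^2$ not contained in a line. Its *lags* are the nonzero vectors of $S-S$. We say that $Z$ is *exact on* $S$ if, for all $a\in\mathbb R^2$ and $s>0$,
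$$\big(Z(a+sx)-Z(a+sy)\big)_{x,y\in S}\ \overset{d}{=}\ \big(X(a+sx)-X(a+sy)\big)_{x,y\in S}.$$
Since both fields are Gaussian with stationary increments, this is equivalent to
$$v_Z(sx)=v_X(sx)\quad\text{for every lag }x\text{ and every }s>0.\tag{3}$$
We say that $\Theta$ *reproduces $X$ on $S$* if some turning-band field on $\Theta$ is exact on $S$.

Let $T(S)$ be the set of directions orthogonal to a lag. Put $k_p(t)=|\sin t|^p$, so that $|x\cdot u(\theta)|^p=|x|^pk_p(\theta-\tau)$ when $\tau$ is the direction orthogonal to $x$. For a finite set $T\subset\mathbb T$, let
$$\mathcal E_p(T)=\operatorname{span}\{k_p(\cdot-\tau):\tau\in T\}.$$
We will often use the identity, valid away from $0$ for every real $a$,
$$k_a''+a^2k_a=a(a-1)k_{a-2}.\tag{4}$$

**Lemma 2.1.** *Let $h\equiv H$ and $p=2H$. The following are equivalent.*

*(a) $\Theta$ reproduces $X$ on $S$.*

*(b) There are $\nu_i\ge0$ such that $\sum_i\nu_if(\theta_i)=\int f\,d\mu$ for all $f\in\mathcal E_p(T(S))$.*

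*(c) Every $f\in\mathcal E_p(T(S))$ that is nonnegative on $\Theta$ satisfies $\int f\,d\mu\ge0$.*

*When they hold, exactness is achieved by at most $|T(S)|$ FBM bands with directions in $\Theta$.*

*Proof.* The equivalence of (b) and (c) is Farkas' lemma. If (b) holds, Carathéodory's theorem for cones allows us to keep at most $|T(S)|$ nonzero weights, and FBM bands with these weights satisfy (3).

Assume (a). For each $i$, some lag is not orthogonal to $u(\theta_i)$, so (3) shows that $w_i(s)/s^p$ is bounded. Choose a sequence $R\to\infty$ along which all the limits
$$\nu_i=\lim\frac1{\log R}\int_1^R\frac{w_i(s)}{s^p}\,\frac{ds}{s}$$
exist. The same averages of $w_i(as)/s^p$ tend to $\nu_i|a|^p$. Dividing (3) by $s^p$ and averaging gives (b). □

2.3. **Lattice directions.** The *height* of a lattice direction is the supremum norm of its primitive integer vectors. Let $\mathcal F_m$ be the set of directions of height at most $m$. Apart from the vertical direction, this is the set $\mathcal V_m$ from which Biermé *et al.* (2015) select their bands. For the patch $S_m=\{0,\dots,m\}^2$,
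$$T(S_m)=\mathcal F_m,\qquad n_m:=|\mathcal F_m|=4\sum_{b\le m}\varphi(b)\sim\frac{12}{\pi^2}m^2,$$
where $\varphi$ is Euler's function.

Consecutive Farey fractions $a/b<a'/b'$ of order $m$ satisfy $a'b-ab'=1$ and $b+b'>m$ (Hardy and Wright, 2008, Chapter III). By the symmetries of the square, this gives (F1) below. Property (F2) holds because two independent integer vectors have a determinant of modulus at least 1.

- **(F1)** Consecutive directions of $\mathcal F_m$, with heights $b$ and $b'$, satisfy $b+b'>m$ and are at distance at most $1/(bb')\le1/m$.
- **(F2)** Distinct lattice directions with heights $b$ and $b'$ are at distance at least $1/(2bb')$.

## 3. Exact simulation for Hurst functions at most 1/2

3.1. **A minimum principle.** Let $\Delta\subset\mathbb R^d\setminus\{0\}$ be a finite set spanning $\mathbb R^d$. A *vertex* of $\Delta$ is a unit vector orthogonal to $d-1$ linearly independent elements of $\Delta$.

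**Lemma 3.1.** *Let $0<p\le1$ and $F(u)=\sum_{x\in\Delta}a_x|x\cdot u|^p$, with real coefficients of any sign. If $F\ge0$ at the vertices of $\Delta$, then $F\ge0$ on $\mathbb R^d$. In particular, if $|T|\ge2$, a function of $\mathcal E_p(T)$ that is nonnegative on $T$ is nonnegative on $\mathbb T$.*

*Proof.* The hyperplanes $x^\perp$ cut $\mathbb R^d$ into pointed cones generated by vertices. For $p=1$, $F$ is linear on each cone, and the claim follows.

Let $p<1$ and $N(u)=\sum_x|x\cdot u|^p$. Suppose that $F/N$ has a negative minimum $-\eta$ on the unit sphere, attained at $u_0$. Then $G=F+\eta N$ is nonnegative, vanishes at $u_0$, and is positive at every vertex.

The elements of $\Delta$ orthogonal to $u_0$ can be completed, within $\Delta$, to a family of rank $d-1$. Let $z$ be a vertex orthogonal to this family. Then
$$G(z+tu_0)=\sum_{x\cdot u_0\ne0}b_x|t+\beta_x|^p,\qquad b_x=(a_x+\eta)|x\cdot u_0|^p,\quad\beta_x=\frac{x\cdot z}{x\cdot u_0},$$
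and $\sum b_x=G(u_0)=0$. As $R\to\infty$,
$$\int_{-R}^R|t+\beta|^p\,dt=\frac{2R^{p+1}}{p+1}+O(R^{p-1}).$$
Hence $\int_{-R}^RG(z+tu_0)\,dt\to0$. The integrand is continuous and nonnegative, so $G(z)=0$, a contradiction. □

3.2. **Choice of weights.**

**Theorem 3.2.** *Let $\Theta$ have $n\ge2$ elements. For $0<p\le1$ and $\theta\in\mathbb T$, the system*
$$\sum_{i=1}^n\omega_i^p(\theta)\,k_p(\theta_j-\theta_i)=k_p(\theta_j-\theta),\qquad1\le j\le n,\tag{5}$$
*has a unique solution, and this solution is nonnegative.*

*Let $X$ be any AFBF with $h\le1/2$, and let $Z$ be the turning-band field on $\Theta$ with*
$$w_i(t)=\int_{\mathbb T}\omega_i^{2h(\theta)}(\theta)\,|t|^{2h(\theta)}\,\mu(d\theta).\tag{6}$$
*Then $v_Z\ge v_X$ on $\mathbb R^2$, with equality at every vector orthogonal to a band. Consequently, $Z$ is exact on every window $S$ with $T(S)\subset\Theta$. In particular, $\mathcal F_m$ reproduces $X$ on $S_m$ for every $m$.*

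*Proof.* If $\sum_ia_ik_p(\cdot-\theta_i)$ vanishes on $\Theta$, it vanishes identically by Lemma 3.1. Then $a_i=0$, since otherwise the sum would not be differentiable at $\theta_i$. The symmetric matrix $(k_p(\theta_i-\theta_j))$ is therefore invertible. It follows that $\omega_i^p\in\mathcal E_p(\Theta)$ and $\omega_i^p(\theta_j)=\delta_{ij}$, so $\omega_i^p\ge0$ by Lemma 3.1.

The functions $\omega_i^p(\theta)$ are continuous in $(p,\theta)$. By (5), they are at most $1/|\sin(\theta_j-\theta_i)|$ for any $j\ne i$. Thus (6) is a finite nonnegative mixture of FBM semi-variograms, and $Z$ is well defined. If $\tau$ is the direction orthogonal to $x$, then
$$v_Z(x)-v_X(x)=\int|x|^{2h(\theta)}g_\theta(\tau)\,\mu(d\theta),$$
where, with $p=2h(\theta)$,
$$g_\theta(\tau)=\sum_i\omega_i^p(\theta)k_p(\tau-\theta_i)-k_p(\tau-\theta).$$
By (5), $g_\theta$ vanishes on $\Theta$. This proves the equality statement, and hence (3).

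It remains to show that $g_\theta\ge0$. For $\theta\in\Theta$ we have $g_\theta=0$. Otherwise, Lemma 3.1 applied to $\Theta\cup\{\theta\}$ shows that $g_\theta\ge0$ everywhere or $g_\theta\le0$ everywhere. By (5), some $\omega_i^p(\theta)$ is positive. For this $i$ and small $s\neq0$,
$$g_\theta(\theta_i+s)+g_\theta(\theta_i-s)=2\omega_i^p(\theta)|\sin s|^p+O(s^2)>0,$$
which excludes the second case. □

When $h\equiv H\le 1/2$, the bands are FBM bands. Their weights $\nu_i=\int\omega_i^{2H}d\mu$ are the unique solution of
$$\sum_{i=1}^n\nu_i\,|\sin(\theta_j-\theta_i)|^{2H}=v_X\big(u(\theta_j+\pi/2)\big),\qquad1\le j\le n.\tag{7}$$
The theorem guarantees that this solution has no negative entry, so that the field can be simulated.

**Remark 3.3.** The weights have a probabilistic meaning. Suppose that $\theta_n=\pi/2$, and put $t_j=\tan\theta_j$ for $j<n$. For $i<n$, define $P_i$ by
$$P_i(\tan\theta)=\Big|\frac{\cos\theta_i}{\cos\theta}\Big|^p\omega_i^p(\theta).$$
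Then $P_i(t)=a_0+\sum_{1\le j<n}a_j|t-t_j|^p$ and $P_i(t_j)=\delta_{ij}$. Since $\omega_i^p(\pi/2)=0$, we have $\sum_{1\le j<n}a_j=0$, so $P_i$ is bounded.

Let $\xi$ be a symmetric stable process of index $1+p$, which hits points almost surely. By Tanaka's formula (Salminen and Yor, 2007), $|\xi_s-t_j|^p$ is a martingale plus a multiple of the local time at $t_j$. Optional stopping shows that $P_i(t)$ is the probability that $\xi$, started at $t$, first meets $\{t_1,\dots,t_{n-1}\}$ at $t_i$. For $H=1/2$ the process is Brownian, and each direction is shared between its two neighboring bands. For $H<1/2$ the process jumps, and the rule is nonlocal.

3.3. **Approximation error.** Exactness on a window costs little accuracy elsewhere. For $h\equiv H$ and real weights $\nu'$ on $\Theta$, let
$$E(\nu')=\sup_{|x|=1}\Big|\sum_i\nu_i'|x\cdot u(\theta_i)|^{2H}-v_X(x)\Big|.$$

**Proposition 3.4.** *Let $h\equiv H\le1/2$, and suppose that all cells of $\Theta$ have length at most $\varepsilon\le1/5$. The weights (7) satisfy*
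$$E(\nu)\le\frac{2}{1-\frac52\varepsilon^{1+2H}}\,\inf_{\nu'\in\mathbb R^n}E(\nu')\qquad\text{and}\qquad E(\nu)\le10\,\gamma(H)\,\|c\|_\infty\,\varepsilon^{1+2H}.$$

The proof is in Appendix A.1. For comparison, the sharper bound in Proposition 2.3 of Biermé *et al.* (2015) requires $c$ to be piecewise $\mathcal C^2$. It also deteriorates when some cells are much shorter than others, as they are in $\mathcal F_m$, and it contains a logarithm at $H=1/2$.

## 4. Hurst indices above 1/2

4.1. **Obstructions.** The negative results of this section hold for arbitrary band processes in the sense of Section 2.1.

**Theorem 4.1.** *Let $S$ be a window and $H\in(0,1)$. A finite set $\Theta$ reproduces on $S$ every elementary field of index $H$ if and only if $H\le1/2$ and $\Theta\supset T(S)$.*

*Proof.* Sufficiency is Theorem 3.2. For necessity, put $p=2H$. We first prove the following.

**(P)** If $\theta^*\in T(S)$, or if $p>1$ and $\theta^*$ is arbitrary, then some nonnegative $f^*\in\mathcal E_p(T(S))$ has $\theta^*$ as its only zero.

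If $\theta^*\in T(S)$, take $f^*=k_p(\cdot-\theta^*)$. Otherwise, order three non-collinear points of $S$ by their projections on $u^*=u(\theta^*)$, which are distinct. This gives independent lags $x,y$ with positive projections, such that $x+y$ is also a lag. Put $\alpha=(x\cdot u^*)/((x+y)\cdot u^*)\in(0,1)$ and
$$f^*(\theta)=\alpha^{1-p}|x\cdot u(\theta)|^p+(1-\alpha)^{1-p}|y\cdot u(\theta)|^p-|(x+y)\cdot u(\theta)|^p.$$
By strict convexity, $f^*\ge0$, with equality exactly when $u(\theta)\perp x/\alpha-y/(1-\alpha)$, that is, when $\theta=\theta^*$. This proves (P).

If $H>1/2$ or $\Theta\not\supset T(S)$, apply (P) with some $\theta^*\notin\Theta$. For small $\eta>0$, the function $f^*-\eta\sum_{\tau\in T(S)}k_p(\cdot-\tau)$ is positive on $\Theta$ and negative near $\theta^*$. Condition (c) of Lemma 2.1 then fails for an elementary field whose arc lies close to $\theta^*$. □

This argument uses very anisotropic fields. The threshold is also visible on the isotropic field.

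**Theorem 4.2.** *Let $h\equiv H>1/2$, and let $c$ be continuous and positive at $0$. For all sufficiently large $m$, $\mathcal F_m$ does not reproduce $X$ on $S_m$. In particular, $\mathcal F_m$ reproduces the isotropic field on $S_m$ for every $m$ if and only if $H\le1/2$.*

The obstruction lies near the coordinate axes, where a cell of length about $1/m$ is followed by cells of length about $1/m^2$. The proof is in Appendix A.2.

4.2. **Exactness with longer bands.**

**Theorem 4.3.** *For $1/2<H<1$ and $B\ge1$, there is an integer $K=K(H,B)$ with the following property. Let $m\ge1$ and $h\equiv H$. Suppose that $c$ vanishes outside a closed arc $A$ of length at least $1/m$, possibly $A=\mathbb T$, and that $\sup_Ac\le B\inf_Ac$. Then at most $n_m$ FBM bands, with directions in $\mathcal F_{Km}$, give a field that is exact on $S_m$.*

The proof is in Appendix A.3. The bands and weights are given by any basic feasible solution of the linear constraints in Lemma 2.1(b).

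Independent fields can be added. Theorems 3.2 and 4.3 therefore cover every AFBF with step functions $c$ and $h$, using heights $O(m)$. The restriction on $h$ above $1/2$ cannot simply be dropped, as the next result shows (see Appendix A.4).

**Proposition 4.4.** *Let $c>0$, and let $h$ be continuous with a maximum $H>1/2$ attained at a single direction $\theta^*$. If $\Theta$ reproduces $X$ on some window, then $\theta^*\in\Theta$. In particular, no finite set of lattice directions does so when $\tan\theta^*$ is irrational.*

4.3. **Number of bands.**

**Proposition 4.5.** *Suppose that $n$ arbitrary directions reproduce the isotropic field of index $H$ on a window $S$. Then $n\ge|T(S)|/2$ if $H\le1/2$, and $n\ge|T(S)|/4-1$ if $H>1/2$.*

*Proof.* Let $p=2H$. By Lemma 2.1, there is a nonzero measure $\nu\ge0$ on $\Theta$ such that $e=k_p*\nu-\lambda$ vanishes on $T(S)$, where $\lambda=k_p*\mu$ is constant. If $p\le1$, (4) shows that $e$ is strictly concave on each cell. It has at most two zeros there, so $|T(S)|\le2n$.

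If $p>1$, the function $e''+p^2e=p(p-1)k_{p-2}*\nu-p^2\lambda$ is strictly convex inside each cell. After halving at most one cell, we have at most $n+1$ arcs of length at most $\pi/2$. On such an arc, with midpoint $t_0$, the function $y(t)=\cos p(t-t_0)$ is positive and
$$\big(y^2(e/y)'\big)'=y\,(e''+p^2e).$$
By Rolle's theorem, five zeros of $e$ would give three zeros of a strictly convex function. Hence $|T(S)|\le4(n+1)$. □

## 5. Applications

5.1. **Simulation on a grid.** On the grid $\{0,\dots,r\}^2$, a band of height $b$ is evaluated on a set of at most $2rb+1$ equispaced points. The circulant embedding of fractional Gaussian noise is nonnegative definite for every Hurst index (Perrin *et al.*, 2002). The embedding is linear in the covariance, so the same holds for the mixtures (6). All our bands can therefore be sampled exactly.

Once the weights or band semi-variograms are known, a field that is exact on $S_m$ costs $O(rm^3\log(2rm))$ operations for the bands and $O(r^2m^2)$ for their summation. At most $4b^2$ directions have height at most $b$, so the heights of $n$ lattice directions sum to at least a constant times $n^{3/2}$. By Proposition 4.5, the total band length $O(rm^3)$ has the optimal order for the isotropic field.

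Taking $m=r$ makes the whole image exact, but this is no cheaper than a Cholesky factorization. The useful regime is $m\ll r$. For instance, $n_{10}=128$, which is comparable with the 150 or so bands that Biermé *et al.* (2015) found adequate. Theorem 3.2 also applies to the union of $\mathcal F_m$ with the bands chosen by their Dynamic Programming algorithm.

5.2. **Local statistics.** Suppose that $Z$ is exact on $S_m$. Consider a statistic that averages, over positions and scales, an integrable function of the increments in a patch. It has the same expectation under $Z$ as under $X$. This includes quadratic variations built from zero-sum filters supported in $S_m$, at all dilations, and histograms of local patterns of increments. The variances of these statistics involve pairs of distant patches and remain approximate.

5.3. **Irregular windows and higher dimensions.** Theorem 3.2 applies to any finite window, and $T(S)$ consists of lattice directions whenever $S$ has rational coordinates.

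In $\mathbb R^d$, consider a semi-variogram $\int|x\cdot u|^{2H}\mu(du)$, where $H\le1/2$ and $\mu$ is a finite measure on the sphere. Let $S$ be a finite set not contained in an affine hyperplane. Lemma 3.1 and Farkas' lemma give an exact field with FBM bands along the vertices of the set of lags. For the eight corners of a cube, these are the 25 directions obtained from $(1,0,0)$, $(1,1,0)$, $(1,1,1)$ and $(1,1,2)$ by permutations and sign changes.

## 6. Conclusion

Finitely many lattice bands can reproduce the increments of an AFBF exactly on a window, at all positions and scales. For $h\le1/2$, one set of bands serves every field and the weights are explicit. For a constant index above $1/2$, this universality is lost, but exactness remains available at the same order of cost under the assumptions of Theorem 4.3. We have not determined the smallest admissible $K$, nor characterized the continuously varying Hurst functions above $1/2$ that can be reproduced.

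## Appendix A: detailed results and proofs

Throughout, $p=2H$. The letter $C$ denotes constants depending only on $p$.

### A.1. Proof of Proposition 3.4

Let $I$ denote piecewise linear interpolation at the points of $\Theta$. For $t\in\mathbb T$ and $k=k_p(\cdot-t)$, we claim that
$$\int_{\mathbb T}|k-Ik|\le5\varepsilon^{1+p}.\tag{8}$$
The cells meeting $(t-\varepsilon,t+\varepsilon)$ have total length at most $4\varepsilon$. On them $|k-Ik|\le\varepsilon^p$, because $|k(s)-k(s')|\le|s-s'|^p$. On the other cells $k$ is smooth and concave, and their contribution is at most
$$\frac{\varepsilon^2}8\int_\varepsilon^{\pi-\varepsilon}|k_p''|=\frac{\varepsilon^2}4k_p'(\varepsilon)\le\frac{\varepsilon^{1+p}}4 .$$
This proves (8). If $\mu$ has density at most $M$, the weights defined by $\sum_i\nu_i'f(\theta_i)=\int If\,d\mu$ therefore satisfy
$$E(\nu')\le5M\varepsilon^{1+p}.\tag{9}$$

Now let $\nu'$ be arbitrary, and put $e=k_p*(\nu-\mu)$ and $e'=k_p*(\nu'-\mu)$. Their supremum norms are $E(\nu)$ and $E(\nu')$. Since $e-e'\in\mathcal E_p(\Theta)$ and $e$ vanishes on $\Theta$, we have $e=e'-\sum_je'(\theta_j)\omega_j^p$. With $\Omega=\sum_j\omega_j^p$, nonnegativity of the $\omega_j^p$ gives
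$$E(\nu)\le(1+\|\Omega\|_\infty)\,E(\nu').\tag{10}$$

Apply this to the measure $d\theta/\int k_p$, whose density is at most $1/2$ and for which $e=\Omega-1$. With $\delta=\frac52\varepsilon^{1+p}\le\frac12$, (9) and (10) give $\|\Omega\|_\infty\le1+\delta(1+\|\Omega\|_\infty)$. Hence
$$1+\|\Omega\|_\infty\le\frac2{1-\delta}\le4.$$
Both assertions now follow from (9) and (10), with $M=\frac12\gamma(H)\|c\|_\infty$. □

### A.2. Proof of Theorem 4.2

Here $1<p<2$. We first construct a test function on the line, and then transfer it to $\mathcal F_m$.

**Lemma A.1.** *There is a continuous, compactly supported function*
$$F(t)=a|t|^p+\int_{|y|\ge1}|t-y|^p\beta(y)\,dy,\tag{11}$$
*with $\beta$ integrable and $\beta(y)=O(|y|^{-2-p})$ at infinity, such that $F(0)\ge0$, $F(t)\ge0$ for $|t|\ge1$, and $\int_{\mathbb R}F<0$.*

*Proof.* Let $\sigma(dz)=(1-z^2)^{(1-p)/2}dz$ on $(-1,1)$, and put $U(t)=\int|t-z|^{p-2}\sigma(dz)$. Up to normalization, $\sigma$ is the Riesz equilibrium measure of the interval: $U$ is finite and constant on $[-1,1]$ (Pólya and Szegő, 1931; Landkof, 1972). For $|t|\ge1$, $U$ is continuous and strictly decreasing in $|t|$.

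Define $q$ by $q(0)=q'(0)=0$ and $q''=p(p-1)(U(0)-U)$. This even $\mathcal C^2$ function vanishes on $[-1,1]$ and is positive elsewhere. In particular,
$$q(1+s)=o(s^2)\qquad(s\to0).\tag{12}$$
Moreover, $q(t)=a_0+a_1t^2-\int|t-z|^p\sigma(dz)$ for some constants $a_0,a_1$. For $R\ge1$ and $t\ne0$, put
$$G_R(t)=R^{-2}|t|^pq(R/t)=a_1|t|^{p-2}+a_0R^{-2}|t|^p-R^{-2}\int|R-tz|^p\sigma(dz).$$
Then $G_R$ is positive for $0<|t|<R$ and zero for $|t|\ge R$. Also $\int G_R=R^{p-1}I_1$, where $I_1=\int G_1$ is positive and finite because $p>1$.

Consider a finite combination $\sum_j\lambda_jG_{R_j}$ with $\sum_j\lambda_j=0$. The terms in $|t|^{p-2}$ cancel. The combination is thus continuous, with value $-\sigma((-1,1))\sum_j\lambda_jR_j^{p-2}$ at $0$. The substitutions $y=R_j/z$ put it in the form (11), with $\beta$ as required.

For $R>1$, take
$$\Phi_R=-G_{R^2}+(1+R^{p-2})G_R-R^{p-2}G_1.$$
Its coefficients sum to zero, and $\Phi_R(0)=0$. As $R\downarrow1$,
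$$\int\Phi_R=-I_1(R^{p-1}-1)(R^{p-1}-R^{p-2})\sim-I_1(p-1)(R-1)^2.$$
For $|t|\ge1$, we have $\Phi_R\ge-G_{R^2}$. The function $G_{R^2}$ vanishes for $|t|\ge R^2$, and by (12) it is uniformly $o((R-1)^2)$ on $1\le|t|\le R^2$.

Finally, $G_2-G_1$ is positive at $0$, nonnegative for $|t|\ge1$, and bounded away from zero on $1\le|t|\le3/2$. We can therefore choose $\eta_R\ge0$, with $\eta_R=o((R-1)^2)$, such that $F=\Phi_R+\eta_R(G_2-G_1)$ has the required signs. Its integral is negative when $R$ is close to $1$. □

Fix such an $F$, and let $Q_m=\{m\tan\tau:\tau\in\mathcal F_m,\ \tau\ne\pi/2\}$. This symmetric set contains $0$, and its positive elements run from $1$ to $m^2$.

Two consecutive positive elements have ratio at most $1+2/m$. Indeed, consecutive Farey fractions $0<a/b<a'/b'\le1$ have ratio $1+1/(ab')$. Since $ab'\ge b'$ and $ab'=a'b-1\ge b-1$, we get $2ab'\ge m$. Slopes above $1$ are the reciprocals of these fractions.

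For $1\le|y|\le m^2$, replace $|t-y|^p$ in (11) by its linear interpolant in $y$ between the two neighboring points of $Q_m$. The derivative of $|\cdot|^p$ is $(p-1)$-Hölder on $\mathbb R$, so the error is at most $C(|y|/m)^p$, uniformly in $t$. Since $\int|y|^p|\beta(y)|\,dy<\infty$, the integrated error is at most $Cm^{-p}$. Discard the part $|y|>m^2$ of the integral, whose modulus is at most $Cm^{-2}(1+|t/m|^p)$ for large $m$.

After adding a suitable multiple of $m^{-p}(1+|t/m|^p)$, we obtain a linear combination $F_m$ of $1$ and the functions $|t-y|^p$, $y\in Q_m$, such that
$$F(t)\le F_m(t)\le F(t)+Cm^{-p}(1+|t/m|^p).$$
The function $f_m(\theta)=|\cos\theta|^pF_m(m\tan\theta)$ belongs to $\mathcal E_p(\mathcal F_m)$. It is nonnegative on $\mathcal F_m$, the value at $\pi/2$ being obtained by continuity. Moreover,
$$m\int_{\mathbb T}f_m\,c\le m\int_{\mathbb T}|\cos\theta|^pF(m\tan\theta)\,c(\theta)\,d\theta+Cm^{1-p}\int_{\mathbb T}c.$$
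Since $F$ has compact support and $p>1$, the right-hand side tends to $c(0)\int F<0$. Condition (c) of Lemma 2.1 thus fails for large $m$. The last assertion of the theorem follows by combining this with Theorem 3.2. □

### A.3. Proof of Theorem 4.3

Let $1<p<2$, and let $T\subset\mathbb T$ be a finite set of at least two points, called *knots*. Let $\rho(t)$ be the distance from $t$ to its second nearest knot. This function is positive and 1-Lipschitz. Define
$$D(s,t)=\rho(s)+\rho(t)+|s-t|,\qquad Wg(t)=\int_{\mathbb T}\frac{g(s)}{D(s,t)^{2+p}}\,ds.$$
The function $D$ satisfies the triangle inequality, and
$$\rho(t)+|s-t|\le D(s,t)\le2(\rho(t)+|s-t|).$$
We write $f^+$ and $f^-$ for the positive and negative parts of $f$. No constant below depends on $T$.

**Inverting the kernel.** We use the classical inversion of the cosine transform on the circle. For $a>0$ and $j\in\mathbb Z$,
$$\widehat k_a(j):=\int_0^\pi k_a(\theta)e^{-2ij\theta}d\theta=\frac{(-1)^j\,\pi\,\Gamma(1+a)}{2^a\,\Gamma(1+\frac a2+j)\,\Gamma(1+\frac a2-j)}.$$
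The reflection formula for $\Gamma$ gives
$$\widehat k_p(j)\,\widehat k_{2-p}(j)=\frac{A_p}{(p^2-4j^2)((2-p)^2-4j^2)},\qquad A_p=4\Gamma(1+p)\Gamma(3-p)\sin^2\frac{\pi p}2.$$
Hence the convolution operator
$$L\phi=A_p^{-1}\,k_{2-p}*(\partial^2+p^2)(\partial^2+(2-p)^2)\phi$$
satisfies $Lk_p=\delta_0$ in the sense of distributions. It has the following three properties.

**(L1)** If $f=\sum_{\tau\in T}a_\tau k_p(\cdot-\tau)$ and $\phi$ is smooth, then $\int f\,L\phi=\sum_\tau a_\tau\phi(\tau)$.

**(L2)** Outside the support of a continuous function $\phi$, we have $L\phi=-b_p\,k_{-2-p}*\phi$, where $b_p=(2-p)(p-1)p(p+1)/A_p>0$.

**(L3)** Let $0<\varrho\le\pi/2$. If $\phi$ is smooth and $|\phi^{(j)}(z)|\le(\varrho+|z-t|)^{p-1-j}$ for $0\le j\le3$, then $\|L\phi\|_\infty\le C\varrho^{-2}$.

Property (L1) restates $k_p*L\phi=\phi$, and (L2) follows by applying (4) twice. For (L3), write the leading term as $k_{2-p}'*\phi'''$. Its modulus at $s$ is at most
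$$C\int|s-z|^{1-p}(\varrho+|z-t|)^{p-4}dz\le C\varrho^{-2},$$
as one sees by separating $|s-z|\le\varrho$ from $|s-z|>\varrho$. The other terms are bounded by $C(\|\phi''\|_1+\|\phi\|_1)\le C\varrho^{-2}$.

**Lemma A.2.** *For $f\in\mathcal E_p(T)$ and $t\in\mathbb T$, we have $|f'(t)|\le C\rho(t)^p\,W|f|(t)$.*

*Proof.* Write $\rho=\rho(t)$ and $g(z)=k_p'(t-z)$. The function $g$ is continuous, and $|g^{(j)}(z)|\le C|z-t|^{p-1-j}$ for $z\ne t$ and $j\le3$. Let $\chi$ be a standard cut-off, equal to $1$ for $|z-t|\le\rho/4$ and supported in $|z-t|\le\rho/2$. Its support contains at most one knot. Let $\lambda$ be the value of $g$ at that knot, or $0$ if there is none. Then $|\lambda|\le C\rho^{p-1}$.

The function $\phi=(1-\chi)g+\lambda\chi$ is smooth and agrees with $g$ on $T$. By (L1),
$$f'(t)=\sum_\tau a_\tau g(\tau)=\int f\,L\phi.$$
By (L3), $|L\phi|\le C\rho^{-2}$. The distribution $Lg$ is supported at $t$, so for $|s-t|\ge\rho$, (L2) gives
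$$|L\phi(s)|=|L(\chi(\lambda-g))(s)|\le C\rho^p|s-t|^{-2-p}.$$
Together, these bounds give $|L\phi(s)|\le C\rho^pD(s,t)^{-2-p}$ for all $s$. □

**Lemma A.3.** *Let $J$ be a closed arc of length $\rho(t)/2$ containing $t$. For $f\in\mathcal E_p(T)$,*
$$W|f|(t)\le C\rho(t)^{-2-p}\int_J|f|+C\,Wf^-(t).$$

*Proof.* Write $\rho=\rho(t)$. The arc $J$ contains at most one knot, so one of its open halves contains none. Let $\phi\ge0$ be a standard bump of height $1$ on the middle third of that half. By (L1), $\int f\,L\phi=0$. By (L3) applied to a multiple of $\rho^{p-1}\phi$, we have $|L\phi|\le C\rho^{-1-p}$. By (L2), for $s\notin J$,
$$C^{-1}\rho\,D(s,t)^{-2-p}\le-L\phi(s)\le C\rho\,D(s,t)^{-2-p}.$$
Insert these bounds in the identity
$$\int_{J^c}f^+\,(-L\phi)=\int_{J^c}f^-\,(-L\phi)+\int_Jf\,L\phi.$$
This gives the stated bound for $\int_{J^c}f^+(s)D(s,t)^{-2-p}ds$. The rest of $W|f|(t)$ is at most $Wf^-(t)+\rho^{-2-p}\int_J|f|$. □

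Now let $\Theta$ be a nonempty finite set, and let $\ell(s)$ be the length of the cell of $\Theta$ containing $s$. We measure the fineness of $\Theta$ relative to $T$ by
$$\kappa=\sup_{t\in\mathbb T}\int_{\mathbb T}\frac{\ell(s)}{D(s,t)^2}\,ds.$$

**Lemma A.4.** *There is $\kappa_0=\kappa_0(p)>0$ with the following property. Suppose that $\kappa\le\kappa_0$, and let $f\in\mathcal E_p(T)$ be nonnegative on $\Theta$. Then $\int_Af^-\le C\kappa\int_A|f|$ for every closed arc $A$ of length at least $\max\rho$.*

*Proof.* Integrating over the cell of $s$ gives $\kappa\ge\ell(s)^2/(4(\rho(s)+\ell(s))^2)$. If $\kappa_0<1/36$, it follows that $\ell(s)\le\rho(s)/2$. For $s'$ in this cell we then have $\rho(s')\le\frac32\rho(s)$ and $D(s,z)\le3D(s',z)$ for all $z$. Since $f\ge0$ at the ends of the cell, Lemma A.2 yields
$$f^-(s)\le C\,\ell(s)\,\rho(s)^p\,W|f|(s).$$
Therefore
$$Wf^-(t)\le C\int|f(z)|\int\frac{\ell(s)\,\rho(s)^p}{D(t,s)^{2+p}D(s,z)^{2+p}}\,ds\,dz.$$
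One of $D(t,s)$ and $D(s,z)$ is at least $D(t,z)/2$, and both are at least $\rho(s)$. As in the 3G inequality of potential theory, the inner integral is thus at most
$$\frac{C}{D(t,z)^{2+p}}\int\ell(s)\Big(\frac1{D(t,s)^2}+\frac1{D(s,z)^2}\Big)ds\le\frac{C\kappa}{D(t,z)^{2+p}}.$$
Hence $Wf^-(t)\le C\kappa\,W|f|(t)$.

For small $\kappa_0$, the last term in Lemma A.3 can now be absorbed into the left-hand side. Since $D(s,t)\le3\rho(t)$ for $s\in J$, every arc $J$ as in that lemma satisfies
$$\int_Jf^-\le C\rho(t)^{2+p}\,Wf^-(t)\le C\kappa\,\rho(t)^{2+p}\,W|f|(t)\le C\kappa\int_J|f|.$$

Starting at one end of $A$, lay consecutive arcs $[t,t+\rho(t)/2]$ as long as they fit in $A$. Slide the first arc that does not fit back until it ends at the other end of $A$; it still contains its point $t$. These arcs lie in $A$ and cover it, with multiplicity at most two almost everywhere. Summing over them completes the proof. □

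**Lemma A.5.** *If $T=\mathcal F_m$ and $\Theta=\mathcal F_{Km}$ with $K\ge16$, then $\max\rho\le1/m$ and $\kappa\le C/K$.*

*Proof.* The first assertion follows from (F1). By (F2), $\rho\ge1/(4m^2)$ everywhere, and $\rho(\tau)\ge1/(2bm)$ at a knot $\tau$ of height $b=b(\tau)$.

Consider first a cell of $\Theta$ with no end in $T$. Both ends have height greater than $m$, and one has height greater than $Km/2$. By (F1), its length is at most $2/(Km^2)$. These cells contribute to the integral defining $\kappa$ at most
$$\frac2{Km^2}\int_{\mathbb R}\Big(\frac1{2m^2}+|s|\Big)^{-2}ds=\frac8K.$$

Next, a cell with an end $\tau\in T$ of height $b$ has length at most $2/(Kbm)$, again by (F1). For $s$ in this cell,
$$D(s,t)\ge\rho(\tau)+|\tau-t|-2|s-\tau|\ge\frac1{4bm}+|\tau-t|.$$
Each knot is an end of two cells, so the cells of this second kind contribute at most
$$\frac{128}{K^2}\sum_{\tau\in T}\big(1+4b(\tau)m|\tau-t|\big)^{-2}.\tag{13}$$

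For $R>0$, let $j$ be the number of knots with $b(\tau)m|\tau-t|\le R$. Their primitive vectors $z$, with suitable signs, lie in the rectangle
$$0\le z\cdot u(t)\le\sqrt2\,m,\qquad|z\cdot u(t+\pi/2)|\le\sqrt2\,R/m,$$
which has area $4R$. Ordered by angle, they form with the origin $j-1$ non-overlapping lattice triangles in this rectangle. Each triangle has area at least $1/2$, so $j\le1+8R$. A dyadic decomposition now shows that the sum in (13) is bounded by an absolute constant. □

To prove Theorem 4.3, we may assume that $1\le c\le B$ on $A$. Let $f\in\mathcal E_p(\mathcal F_m)$ be nonnegative on $\mathcal F_{Km}$. For $K$ large in terms of $p$, Lemmas A.4 and A.5 give
$$\int_{\mathbb T}fc\ \ge\ \int_A|f|-(B+1)\int_Af^-\ \ge\ \Big(1-\frac{C(B+1)}K\Big)\int_A|f|.$$
This is nonnegative once $K\ge C(B+1)$, and Lemma 2.1 concludes the proof. □

### A.4. Proof of Proposition 4.4

Let $V(s)=\int s^{2h(\theta)}\mu(d\theta)$. As $s\to\infty$, the probability measures $s^{2h(\theta)}\mu(d\theta)/V(s)$ converge weakly to $\delta_{\theta^*}$. Hence, for $x\in\mathbb R^2$ and $a>0$,
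$$\frac{v_X(sx)}{V(s)}\to|x\cdot u(\theta^*)|^p,\qquad\frac{V(as)}{V(s)}\to a^p.$$
If (3) holds on a window $S$, each ratio $w_i/V$ is bounded on $[1,\infty)$. Repeat the averaging in the proof of Lemma 2.1, with $V(s)$ in place of $s^p$. This gives weights $\nu_i\ge0$ such that
$$\sum_i\nu_if(\theta_i)=f(\theta^*)\qquad\text{for all }f\in\mathcal E_p(T(S)).$$
The space contains a positive function, so the weights are not all zero. Taking for $f$ the function $f^*$ of (P) shows that $\theta^*\in\Theta$. □
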